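\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{How Large Must One Sample Be?\\ Sharp Rates for Learning from a Single Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galanis, Kalavasis and Kandiros (SODA 2024) showed that the color weights of a random proper $q$-coloring can be learned from one sample on graphs of maximum degree $d$ when $q\ge d+2$, and that disjoint cliques defeat every estimator when $q=d+1$. Their error bound is nontrivial only on graphs with $q^{\Omega(d)}$ vertices. We ask how large the graph really has to be, and which graphs reveal the least.

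We answer both questions, up to constant factors, for bounded weights and all $q\geq d+1$. Over $n$-vertex graphs with maximum degree at most $d$ and clique number at most $\omega\le d+1$, the minimax error in the maximum norm is of order
\[
\min\Big\{1,\ q\sqrt{\tfrac{\log q}{n\kappa}}\Big\},\qquad\text{where }\ \kappa=(q-1-d)+\sqrt{\tfrac{q(q-\omega)}{\omega}}.
\]
The constants do not depend on $n,q,d,\omega$. Unions of Tur\'an graphs are extremal, and the rate is attained in time $O(n+|E|+q^2)$. In particular, $\Theta(q^2\log q)$ vertices are necessary and sufficient when $q=d+2$. The same number suffices when $q=d+1$ and no component is a $q$-clique, an analogue of Brooks' theorem for learning.

The main ingredient is a tight lower bound on the number of single-vertex recolorings of a random coloring. We prove it by switchings, without any decay of correlations. We also classify all fixed hard-constraint graphs $H$: the $H$-coloring model needs either $\Theta(d^2)$ vertices or, for some weights, exponentially many in $d$.
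\end{abstract}

\section{Introduction}

In single-sample learning, we observe one configuration of a Markov Random Field on a known $n$-vertex graph $G$, and we want to recover the parameters of the field. The size of the graph plays the role of the number of samples. For the Ising model on bounded-degree graphs, Chatterjee \cite{Cha} showed that the maximum pseudo-likelihood estimator has error $O(1/\sqrt n)$, as if the vertices were independent observations.

With \textbf{hard} constraints, a large graph can be useless. Building on work of Bhattacharya and Ramanan \cite{BR}, Galanis, Kalavasis and Kandiros \cite{GKK} located the threshold for proper $q$-colorings of graphs with maximum degree $d$. For $q\geq d+2$, the color weights can be estimated with error $O(1/\sqrt n)$. For $q=d+1$, a disjoint union of $q$-cliques carries no information about them.

Both statements treat $q$ and $d$ as constants. The factor hidden in the upper bound of \cite{GKK} exceeds $q^{d+1}$, because the proof makes room for two colors at a vertex by recoloring its entire neighborhood. This leaves open how much a single vertex is worth as an observation.

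\begin{center}
\emph{How large must the graph be for one coloring to determine the weights,\\ and which graphs are the least informative?}
\end{center}

We show that for proper colorings the answer is polynomial, and we find its exact order whenever $q\ge d+1$. Near the threshold it is governed by the clique number of $G$. For most other constraint graphs $H$, an exponential dependence on $d$ turns out to be unavoidable.

\subsection{Results for $q$-colorings}

\paragraph{Definitions.} Let $H$ be a graph on the color set $[q]$, $q\ge2$, with loops allowed. An $H$-coloring of $G=(V,E)$ is a map $\sigma:V\to[q]$ that sends edges to edges. For $\beta\in\mathbb R^q$, the model gives each $H$-coloring the probability
\[
\Pr_{G,\beta}[\sigma]\ \propto\ \exp\Big(\sum_{v\in V}\beta_{\sigma_v}\Big).
\]
Unless we say otherwise, $H=K_q$, so that $\sigma$ is a proper coloring. Only differences of coordinates of $\beta$ matter. We therefore call $\hat\beta$ a \emph{$\delta$-estimate} of $\beta$ if
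\[
|(\hat\beta_r-\hat\beta_s)-(\beta_r-\beta_s)|\le\delta\quad\text{for all } r,s\in[q].
\]
Fix $B>0$. An estimator has \emph{accuracy $\delta$ on $G$} if, for every $\beta^\star\in[-B,B]^q$, it maps $\sigma\sim\Pr_{G,\beta^\star}$ to a $\delta$-estimate of $\beta^\star$ with probability at least $9/10$. For $1\le\omega\le d+1\le q$, let
\[
\kappa(d,\omega)=(q-1-d)+\sqrt{\frac{q(q-\omega)}{\omega}} .
\]
The Tur\'an graph $T(k,\omega)$ is the complete $\omega$-partite graph on $k$ vertices whose parts differ in size by at most one.

\begin{theorem}[Minimax Rate for Proper $q$-Colorings]\label{thm:minimax}
For every $B>0$ there are $c,C>0$, depending only on $B$, such that the following hold for all integers $n\ge1$, $q\ge2$ and $1\le\omega\le d+1\le q$. Let
\[
\delta^\star=\min\bigg\{1,\ q\sqrt{\frac{\log q}{n\,\kappa(d,\omega)}}\bigg\},
\]
with $\delta^\star=1$ if $\kappa(d,\omega)=0$.
\begin{itemize}
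\item No estimator has accuracy $c\,\delta^\star$ on the $n$-vertex graph that consists of disjoint copies of $T(d+1,\omega)$ and at most $d$ isolated vertices.
\item There is an algorithm that uses $O(n+|E|+q^2)$ arithmetic operations and has accuracy $C\delta^\star$ on every $n$-vertex graph with maximum degree at most $d$ and clique number at most $\omega$.
\end{itemize}
\end{theorem}

Thus a small accuracy $\delta$ requires $n=\Theta(q^2\log q/(\kappa\delta^2))$ vertices. The following table lists some cases, for a small constant $\delta$ and $q\geq 3$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Colors & Graphs & Order of the necessary and sufficient $n$\\
\hline
$q\ge d+2$ & all & $q^2\log q/(q-d-1)$\\
$q=d+1$ & no component is $K_q$ & $q^2\log q$\\
$q=d+1$ & clique number at most $q-j$, \ $1\le j\le q/2$ & $q^2\log q/\sqrt j$\\
$q=d+1$ & clique number at most $\omega\le q/2$ & $\sqrt\omega\, q\log q$\\
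\hline
\end{tabular}
\end{center}

For comparison, independent observations (the edgeless graph) need $n=\Theta(q\log q)$. So the constraints cost only a constant factor when $q\ge(1+\Omega(1))d$ or when the clique number is bounded, and they cost a factor of order $q$ at $q=d+2$.

The positive part of Theorem~\ref{thm:minimax} follows from a guarantee for each individual graph. Let $d_v$ be the degree of $v$, let $\omega_v$ be the size of a largest clique containing $v$, and put
\[
D(G)=\sum_{v\in V}\kappa(d_v,\omega_v).
\]
The algorithm does not need to know the numbers $\omega_v$.

\begin{theorem}[Parameter Estimation on a Given Graph]\label{thm:graph}
For every $B>0$ there is $C>0$ with the following property. Let $G$ have maximum degree at most $q-1$, let $\beta^\star\in[-B,B]^q$ and $\eps\in(0,1)$. Given $G$ and $\sigma\sim\Pr_{G,\beta^\star}$, the algorithm of Section~\ref{sec:overview} uses $O(n+|E|+q^2)$ arithmetic operations. With probability at least $1-\eps$, it outputs a $\delta$-estimate of $\beta^\star$ with
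\[
\delta=Cq\sqrt{\log(q/\eps)/D(G)}.
\]
\end{theorem}

A vertex contributes $0$ to $D(G)$ if its component is $K_q$, and at least $1$ otherwise. Hence the example of \cite{GKK} is the only obstruction at $q=d+1$.

\begin{corollary}[Brooks' Theorem for Learning]\label{cor:brooks}
Fix $q$ and $B$. Let $G_1,G_2,\dots$ have maximum degree at most $q-1$, and let $n_i$ be the number of vertices of $G_i$ whose component is not $K_q$. There is an estimator that is consistent for all $\beta^\star\in[-B,B]^q$ if and only if $n_i\to\infty$. In that case accuracy $O(1/\sqrt{n_i})$ is achieved in linear time.
\end{corollary}

Behind these results is a statement about random colorings. Let $h(\sigma)$ be the number of proper colorings that differ from $\sigma$ at exactly one vertex.

\begin{theorem}[Number of Recolorings]\label{thm:holes}
For every $B>0$ there is $c>0$ such that, for every $G$ with maximum degree at most $q-1$ and every $\beta\in[-B,B]^q$,
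\[
\Pr_{G,\beta}\big[h(\sigma)\le c\,D(G)\big]\le \exp\big(-c\,D(G)/q\big).
\]
\end{theorem}

The order $D(G)$ is best possible for every Tur\'an graph on at most $q$ vertices; see Section~\ref{sec:negative}.

\subsection{Results for general $H$-colorings}

We next fix $H$ and let $d$ grow. A color is \emph{unconstrained} if it is adjacent in $H$ to every color, itself included. One such color is enough for error $O(1/\sqrt n)$ when $d$ is constant \cite{BR,GKK}. Far fewer models have a polynomial dependence on $d$.

We say that $H$ is of \emph{hard-core type} if it is obtained from a loopless complete multipartite graph, with one or more parts, by adding one or more unconstrained colors. The hard-core model and partial proper colorings are examples. The Widom--Rowlinson model is not.

\begin{theorem}[Quadratic or Exponential]\label{thm:H}
Let $H$ have at least one edge and at least one pair of (possibly equal) non-adjacent colors.
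\begin{itemize}
\item Suppose that $H$ is not of hard-core type and $B\ge\log(16q^2)$. For every $d\ge q$ there is an $H$-colorable graph with maximum degree at most $d$ and at least $2^d$ vertices on which no estimator has accuracy $1/3$.
\item Suppose that $H$ is of hard-core type and $B>0$. For all $n,d\ge1$, the best accuracy achievable on all $n$-vertex graphs with maximum degree at most $d$ is $\Theta(\min\{1,d/\sqrt n\})$. The constants depend only on $H$ and $B$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:H} is proved in Appendix~\ref{app:H}. We make no attempt to optimize the dependence on $B$ in any of our results. We also leave open whether maximum pseudo-likelihood itself attains the rate of Theorem~\ref{thm:minimax}.

\subsection{Related Work}

\paragraph{Parameter Estimation under Hard Constraints.}
The closest works are \cite{BR,GKK}. They prove $\sqrt n$-consistency for a fixed model and do not determine the dependence on $q$ and $d$. Our estimator is built from the counts that appear in the 2-Rainbow Condition of \cite{GKK}, restricted to the vertices that have one of the two colors. For the second part of Theorem~\ref{thm:H} we use the closed-form hard-core estimator of \cite{BR}. Later papers treat $k$-SAT \cite{GGZ}, Ising models constrained by $k$-SAT formulas \cite{CP1}, and truncated Boolean product distributions with many samples \cite{CP2}. The problem of learning $G$ from many colorings is studied in \cite{BCSV}.

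\paragraph{Fluctuations and Recolorings of Random Colorings.}
The Fisher information of the model is the covariance matrix of the color class sizes. Kuchukova, Perkins and Povill \cite{KPP} find the order in $n$ of its determinant and prove a local limit theorem, for $q\ge2d$ and weights within $O(d^{-4})$ of uniform. Bonamy, Bousquet and Perarnau \cite{BBP} show that a uniform $(d+1)$-coloring of a connected non-complete graph has $h(\sigma)=0$ with probability at most $(6/7)^{n/(d+1)}$. Theorem~\ref{thm:holes} gives a tail of the same form for the event $h(\sigma)\le cn$, and allows weights.

It is a classical idea that non-edges in a neighborhood create spare colors \cite{Reed,HKMT}, and that inside a near-clique one should give equal colors to non-adjacent pairs \cite{ACK}. Those papers design their own random coloring procedures. For the uniform distribution, a recent preprint on Glauber dynamics \cite{Glauber} bounds the number of available colors in terms of the neighborhood, using changes at two vertices. Our Lemma~\ref{lem:wedges} is an estimate of this familiar kind. It gives one spare color for about every $q$ non-edges in a neighborhood, which is only $\Omega(1)$ for $K_q$ minus a perfect matching. The truth for that graph is $\Theta(\sqrt q)$, and the square root comes from Lemmas~\ref{lem:merge} and~\ref{lem:carowei}. The notion of a solo neighbor is borrowed from the proof of the Hajnal--Szemer\'edi theorem by Kierstead and Kostochka \cite{KK}.

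\section{Overview: the Pairwise Estimator}\label{sec:overview}

Let $G$ have maximum degree at most $q-1$, let $\Omega$ be its set of proper colorings, and let $\Gamma(v)$ be the set of neighbors of $v$. For a coloring $\sigma$, let $V_r$ be the class of color $r$, and put $V_S=\bigcup_{r\in S}V_r$. A color is \emph{free} at $v$ if it appears neither on $v$ nor on $\Gamma(v)$. Let $\ell_v$ be the number of free colors at $v$, so that $h=\sum_v\ell_v$. For distinct colors $r,s$, define
\[
N_{r\to s}=|\{v\in V_r: s\text{ is free at }v\}|,\qquad N_{rs}=N_{r\to s}+N_{s\to r}.
\]
The vertices counted by $N_{rs}$ behave as independent Bradley--Terry comparisons \cite{BT} of $r$ with $s$.

\begin{lemma}\label{lem:binomial}
The set $V_r\cup V_s$ determines $N_{rs}$. Under $\Pr_{G,\beta}$ and conditionally on this set, $N_{r\to s}$ is binomial with $N_{rs}$ trials and success probability $e^{\beta_r}/(e^{\beta_r}+e^{\beta_s})$.
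\end{lemma}
\begin{proof}
$N_{rs}$ is the size of the set $I$ of isolated vertices of $G[V_r\cup V_s]$. Condition also on the colors outside $I$. Every assignment of $r$ and $s$ to $I$ is then proper, and its weight is a product over $I$.
\end{proof}

\paragraph{The algorithm.}
\begin{enumerate}
\item For each pair with $N_{rs}\ge1$, let $\hat\theta_{rs}$ be $\log(N_{r\to s}/N_{s\to r})\in[-\infty,\infty]$ truncated to $[-2B,2B]$.
\item Form the \emph{comparison graph} on $[q]$, in which each such pair is an edge of length $N_{rs}^{-1/2}$.
\item For each color $r$, add up the values $\hat\theta$ along a shortest path from $r$ to the color $q$. Let $\hat\beta_r$ be this sum truncated to $[-2B,2B]$, or $0$ if there is no path.
\end{enumerate}
The count $N_{r\to s}$ is $|V_r|$ minus the number of vertices of $V_r$ with a neighbor in $V_s$. So all counts are found with $O(n+|E|+q^2)$ operations, and Dijkstra's algorithm takes $O(q^2)$ more. (A logarithm or a square root counts as one operation.) The output is always a $6B$-estimate.

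By Lemma~\ref{lem:binomial}, the error of $\hat\theta_{rs}$ is roughly the length of the edge $rs$. Our task is therefore to show that the comparison graph has diameter $O(q/\sqrt{D(G)})$. We do this in three steps:
\begin{enumerate}
\item[(i)] the expectation of $h=\sum_{r<s}N_{rs}$ is $\Omega(D(G))$;
\item[(ii)] in expectation, every cut of the color set is crossed by its fair share of this total;
\item[(iii)] these lower bounds hold with high probability, for all cuts at once.
\end{enumerate}
When $\beta^\star=0$, step (ii) follows from the symmetry between colors. For other weights we must exclude, for example, that the graph splits into two regions, each of which blocks all the colors of the other. For step (iii), passing to vertices with disjoint neighborhoods as in \cite{GKK} would lose powers of $d$. Instead, we prove (i) and (ii) for a class of distributions so wide that (iii) follows from them.

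\section{Proof of Theorem~\ref{thm:graph}}

\subsection{Smooth distributions}

Let $\dist$ denote Hamming distance. The next definition and lemma apply to any nonempty $\Omega\subseteq[q]^V$.

\begin{definition}
For $K\ge1$, a distribution $\nu$ on $\Omega$ is \emph{$K$-smooth} if $\nu(\sigma)\le K^{\dist(\sigma,\tau)}\nu(\tau)$ for all $\sigma,\tau\in\Omega$. A function $F$ is \emph{$L$-Lipschitz} if $|F(\sigma)-F(\tau)|\le L\,\dist(\sigma,\tau)$ for all $\sigma,\tau\in\Omega$.
\end{definition}

For $\beta\in[-B,B]^q$, the distribution $\Pr_{G,\beta}$ is $e^{2B}$-smooth. Smoothness survives exponential tilting, so a standard integration turns expectation bounds into tail bounds. (A related passage from expectations at nearby parameters to a high-probability bound is used in \cite{BR}.)

\begin{lemma}\label{lem:tilt}
Let $\mu$ be $K$-smooth and let $F$ be $L$-Lipschitz. Suppose that $\E_\nu F\ge M$ for every $eK$-smooth $\nu$. Then $\mu[F\le M/2]\le e^{-M/(2L)}$.
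\end{lemma}
\begin{proof}
For $t\in[0,1]$, the distribution $\nu_t\propto\mu\, e^{-tF/L}$ is $eK$-smooth. Hence
\[
\tfrac{d}{dt}\log\E_\mu e^{-tF/L}=-\E_{\nu_t}F/L\le-M/L .
\]
Integrating gives $\E_\mu e^{-F/L}\le e^{-M/L}$. Now apply Markov's inequality.
\end{proof}

A \emph{near-cut} is a pair $(S,T)$ of disjoint nonempty sets of colors with $|T|\ge q/4$ and $|T|\ge q-2|S|$. Put $N(S,T)=\sum_{r\in S,\,s\in T}N_{rs}$.

The functions $h$ and $N(S,T)$ are $2q$-Lipschitz. Indeed, their definitions make sense on all of $[q]^V$, and each counts certain triples $(v,\sigma_v,s)$ with $s$ free at $v$. Changing one color destroys fewer than $q$ triples at the changed vertex, and at most one at each of its neighbors.

The following two lemmas carry out steps (i) and (ii). They are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:total}
For every $K$ there is $c>0$ such that $\E_\nu h\ge c\,D(G)$ for all $q$, all $G$ with maximum degree at most $q-1$, and all $K$-smooth $\nu$.
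\end{lemma}

\begin{lemma}\label{lem:spread}
For every $K$ there is $c>0$ such that, in the same setting, $\E_\nu N(S,T)\ge c\,\frac{|S|}{q}\,\E_\nu h$ for every near-cut $(S,T)$.
\end{lemma}

Theorem~\ref{thm:holes} is immediate from Lemmas~\ref{lem:tilt} and~\ref{lem:total}. A near-cut may leave out up to $|S|$ colors. This freedom makes balls in the comparison graph grow geometrically.

\begin{lemma}\label{lem:diameter}
If $\gamma>0$ and $N(S,T)\ge\gamma q|S|$ for every near-cut, then the comparison graph has diameter at most $30/\sqrt\gamma$.
\end{lemma}
\begin{proof}
Fix a color $r_1$. List the colors as $r_1,\dots,r_q$, in order of their distances $0=\delta_1\le\dots\le\delta_q\le\infty$ from $r_1$. For $1\le a\le q/2$, the sets $S=\{r_i:i\le a\}$ and $T=\{r_j:j>3a/2\}$ form a near-cut. Since $\sum_{j\le q}\sqrt{q/j}\le2q$, there are $i\le a$ and $j>3a/2$ with $N_{r_ir_j}\ge\frac\gamma2\sqrt{q/j}$. Therefore
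\[
\delta_j\le\delta_a+\sqrt{2/\gamma}\,(j/q)^{1/4}.
\]
Start from $a=1$ and replace $a$ by $j$ until $a>q/2$. The indices grow by a factor of at least $3/2$ and never exceed $q$. So at the end
\[
\delta_a\le\sqrt{2/\gamma}\,\sum_{i\ge0}(2/3)^{i/4}\le15/\sqrt\gamma .
\]
Every ball of radius $15/\sqrt\gamma$ thus contains more than half of the colors, and any two such balls meet.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $m=D(G)/q^2$. Apply Lemmas~\ref{lem:total} and~\ref{lem:spread} with $K=e^{2B+1}$. They give $c=c(B)>0$ such that $\E_\nu N(S,T)\ge2cmq|S|$ for every $K$-smooth $\nu$ and every near-cut. We may assume that $m\ge(8/c)\log(q/\eps)$, since otherwise a $6B$-estimate suffices for large $C$. Then $q^2e^{-cm/2}\le\eps/4$.

By Lemma~\ref{lem:tilt} with $L=2q$,
\[
\Pr_{G,\beta^\star}\big[N(S,T)\le cmq|S|\big]\le e^{-cm|S|/2}.
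\]
A near-cut with $|S|=a$ is determined by $S$ and the at most $a$ colors left out, so there are at most $q^{2a}$ of them. Hence the hypothesis of Lemma~\ref{lem:diameter} holds with $\gamma=cm$, except with probability at most $\sum_{a\ge1}(\eps/4)^a\le\eps/2$.

Next apply Hoeffding's inequality to each binomial in Lemma~\ref{lem:binomial}, and take a union bound. Except with probability $\eps/2$, every pair with $N_{rs}\ge1$ satisfies
\[
\bigg|\frac{N_{r\to s}}{N_{rs}}-\frac{e^{\beta^\star_r}}{e^{\beta^\star_r}+e^{\beta^\star_s}}\bigg|\le\sqrt{\frac{\log(2q^2/\eps)}{2N_{rs}}}.
\]
The function $x\mapsto\log\frac{x}{1-x}$, truncated to $[-2B,2B]$, is Lipschitz on $[0,1]$ with a constant depending only on $B$. So $|\hat\theta_{rs}-(\beta^\star_r-\beta^\star_s)|\le C'\sqrt{\log(q/\eps)}\,N_{rs}^{-1/2}$ for some $C'=C'(B)$.

On the intersection of the two good events, summing along a shortest path gives
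\[
|\hat\beta_r-(\beta^\star_r-\beta^\star_q)|\le30\,C'\sqrt{\log(q/\eps)/(cm)}\quad\text{for all }r.
\]
The final truncation can only decrease this error. The theorem follows.
\end{proof}

Since $\kappa$ decreases in both arguments, $D(G)\ge n\,\kappa(d,\omega)$ for the graphs in Theorem~\ref{thm:minimax}. This proves the positive part of that theorem.

The positive part of Corollary~\ref{cor:brooks} follows from $D(G_i)\ge n_i$. For the converse, the coloring of a component $K_q$ is uniform for every $\beta$. So the likelihood ratio between any two parameters in $[-B,B]^q$ is at most $e^{4Bn_i}$. This rules out consistency if $n_i$ is bounded along a subsequence.

\section{Negative Results for $q$-colorings}\label{sec:negative}

We first record a second-moment bound, which holds for every $H$. The subscript $0$ refers to $\beta=0$.

\begin{lemma}\label{lem:chi}
Let $G$ be the disjoint union of $H$-colorable graphs $G_1,\dots,G_t$. Let $P\subseteq[q]$, and let $X_i$ count the vertices of $G_i$ with a color in $P$. Suppose that $\E_0X_i\le1$ for all $i$ and that $\sum_i\Var_0X_i\le\Lambda$. Then for $\delta\in(0,1]$, $\beta=-\delta\mathbf 1_P$ and every event $A$,
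\[
\Pr_{G,\beta}[A]^2\le e^{8\delta^2\Lambda}\,\Pr_{G,0}[A].
\]
\end{lemma}
\begin{proof}
The likelihood ratio is $R=\prod_i e^{-\delta X_i}/\E_0e^{-\delta X_i}$, and its factors are independent. Jensen's inequality gives $\E_0e^{-\delta X_i}\ge e^{-1}$. The function $e^{-\delta x}$ is $\delta$-Lipschitz on $[0,\infty)$, so $\Var_0e^{-\delta X_i}\le\delta^2\Var_0X_i$. Thus $\E_0R^2\le\prod_i(1+e^2\delta^2\Var_0X_i)\le e^{8\delta^2\Lambda}$. Apply the Cauchy--Schwarz inequality to $\E_0[R\mathbf 1_A]$.
\end{proof}

\begin{lemma}\label{lem:turan}
Let $\omega\le k=d+1\le q$. In a uniform proper $q$-coloring of $T(k,\omega)$, every color $r$ satisfies $\E|V_r|=k/q$ and $\Var|V_r|\le3k\,\kappa(d,\omega)/q^2$.
\end{lemma}
\begin{proof}
Let $Q$ be the number of unordered pairs of vertices with equal colors. By the symmetry between colors, $\E|V_r|=k/q$ and
\begin{equation}\label{eq:var}
\Var|V_r|=\frac{2\,\E Q}{q}+\frac{k(q-k)}{q^2}.
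\end{equation}
Suppose that part $i$ has $k_i$ vertices, uses $k_i-J_i$ colors and contains $Q_i$ equally colored pairs. Put $J=\sum_iJ_i$. Then $Q=\sum_iQ_i\ge J$. The number of colors not used outside part $i$ is
\[
L_i=(q-k)+k_i+\sum_{j\ne i}J_j\ \ge\ \max\{k_i,J\}.
\]
Given the colors outside part $i$, the vertices of part $i$ are independent and uniform on these $L_i$ colors. So $Q_i$ has conditional mean $\binom{k_i}2/L_i$, and
\[
\E J^2\le\sum_i\E[Q_iL_i]=\sum_i\binom{k_i}2\le\frac12\Big\lceil\frac k\omega\Big\rceil(k-\omega)\le\frac{k(k-\omega)}{\omega}\le\frac{k^2}{q^2}\cdot\frac{q(q-\omega)}\omega .
\]
Since $j-1\ge\binom j2-\binom j3$ for $j\ge1$, the difference $Q_i-J_i$ is at most the number of equally colored triples in part $i$. That number has conditional mean $\binom{k_i}3/L_i^2\le\frac13\binom{k_i}2/L_i$. Hence $\E Q\le\frac32\E J\le\frac32\sqrt{\E J^2}$. Substituting in \eqref{eq:var} finishes the proof.
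\end{proof}

The conditioning in the proof of Lemma~\ref{lem:binomial} shows that $\Var_0|V_r|\ge\E_0N_{rs}/4$. Summing over pairs gives $\E_0h\le6k\,\kappa(d,\omega)\le6D(T(k,\omega))$, so Theorem~\ref{thm:holes} is tight for these graphs.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, negative part]
Let $G$ be the graph in the statement and let $m=n\,\kappa(d,\omega)/q^2$. Each isolated vertex contributes at most $1/q$ to $\Var_0|V_r|$. By Lemma~\ref{lem:turan}, we can therefore apply Lemma~\ref{lem:chi} to $P=\{r\}$ with $\Lambda=3m+1$. Let
\[
\delta=\min\Big\{1,\ B,\ \sqrt{\log q/(8\Lambda)}\Big\},\qquad\beta^{(0)}=0,\qquad\beta^{(r)}=-\delta\mathbf 1_{\{r\}}\quad(r\in[q]).
\]
Considering the cases $m\le1$ and $m>1$ shows that $\delta\ge c'\delta^\star$ for some $c'=c'(B)>0$.

Suppose that an estimator has accuracy $\delta/3$ on $G$. Let $A_r$ be the event that it outputs a $(\delta/3)$-estimate of $\beta^{(r)}$. The events $A_0,\dots,A_q$ are disjoint, and $\Pr_{G,0}[A_0]\ge9/10$. So some $r\ge1$ has $\Pr_{G,0}[A_r]\le1/(10q)$. Lemma~\ref{lem:chi} then gives $(9/10)^2\le q\cdot1/(10q)$, a contradiction.
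\end{proof}

\appendix

\section{Remaining proofs for $q$-colorings}\label{app:main}

Throughout this appendix, $G$ has maximum degree at most $q-1$, and $\E$ is the expectation under a $K$-smooth distribution $\nu$ on $\Omega$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$.

A neighbor $v$ of $u$ is \emph{solo at $u$} if no other neighbor of $u$ has the color $\sigma_v$. Otherwise it is \emph{repeated at $u$}. The set $\Gamma(u)$ has $d_u\le q-1$ vertices and carries exactly $q-1-\ell_u$ colors. A color that occurs $j\ge2$ times accounts for $j-1\ge j/2$ of the difference between these two numbers. Hence
\begin{equation}\label{eq:repeat}
\ell_u\ge q-1-d_u,\qquad\text{and at most $2\ell_u$ neighbors of $u$ are repeated at $u$.}
\end{equation}

A \emph{switching} is a family of weighted moves $\sigma\to\tau$ between proper colorings. Let $f(\sigma)$ be the total weight of the moves out of $\sigma$, and let $g(\tau)$ be the total weight of the moves into $\tau$. If every move changes at most $j$ vertices, then summing $\nu(\sigma)\le K^j\nu(\tau)$ over the moves gives
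\begin{equation}\label{eq:switch}
\E f\le K^j\,\E g .
\end{equation}

\subsection{The number of free colors: proof of Lemma~\ref{lem:total}}

Let $\rho_v$ be the number of neighbors of $v$ at which $v$ is repeated. By \eqref{eq:repeat}, $\sum_v\rho_v\le2h$. An edge is \emph{swappable} if each endpoint is solo at the other. Exchanging the two colors on such an edge keeps the coloring proper. At most $2\ell_v+\rho_v$ edges at $v$ are not swappable, and
\begin{equation}\label{eq:unswappable}
\sum_v(2\ell_v+\rho_v)\le4h .
\end{equation}

A \emph{wedge} is an ordered triple $(u,x,u')$ of distinct vertices with $ux,xu'\in E$ and $uu'\notin E$. It is \emph{good} if $x$ is solo at $u$ and the edge $xu'$ is swappable. The colors $(r,s,t)$ on a good wedge are distinct, because $u'$ is solo at $x$. We use two moves on a good wedge:
\[
\text{\emph{swap}: }(r,s,t)\to(r,t,s),\qquad\qquad\text{\emph{merge}: }(r,s,t)\to(s,t,s).
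\]
The swap gives a proper coloring. After it the color $s$ is free at $u$, since $x$ was the only neighbor of $u$ with color $s$ and $u'\notin\Gamma(u)$. So the merge gives a proper coloring as well.

\begin{lemma}\label{lem:wedges}
The number $P$ of wedges of $G$ is at most $(K^2+6)\,q\,\E h$.
\end{lemma}
\begin{proof}
By \eqref{eq:repeat} and \eqref{eq:unswappable}, at most $2qh+4qh$ wedges are not good. Perform the swap, with weight $1$, on each good wedge. A move into $\tau$ is determined by the vertex $u$, the color $s$ that is free at $u$ in $\tau$, and the neighbor $x$ of $u$. Indeed, $u'$ is then the only neighbor of $x$ with color $s$ in $\tau$. So there are at most $q\,h(\tau)$ moves into $\tau$, and \eqref{eq:switch} gives $P-6q\,\E h\le K^2q\,\E h$.
\end{proof}

Call $v$ \emph{regular} if $2\ell_v+\rho_v\le q/8$. By \eqref{eq:unswappable}, at most $32h/q$ vertices are irregular. For regular $u$, let $a_u$ be the number of regular vertices $u'\ne u$ that are not adjacent to $u$ and satisfy $|\Gamma(u)\cap\Gamma(u')|\ge q/2$. For irregular $u$, let $a_u=0$.

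Merging such a pair repeats a color at $q/2$ vertices simultaneously. This is the source of the factor $1/q$ in the next lemma.

\begin{lemma}\label{lem:merge}
$\displaystyle\E\sum_u\frac{a_u}{\ell_u+1}\le\frac{16K^3}{q}\,\E h$.
\end{lemma}
\begin{proof}
Let $u'$ be counted by $a_u$. Among the common neighbors $x$ of $u$ and $u'$, at most $q/8$ are repeated at $u$, and at most $q/8$ have $xu'$ not swappable. So there are at least $q/4$ good wedges $(u,x,u')$. Perform the merge on each of them, with weight $1/(\ell_u(\sigma)+1)$. The total weight out of $\sigma$ is at least $\frac q4\sum_ua_u/(\ell_u+1)$.

Now fix $\tau$ and count the moves into it.
\begin{itemize}
\item The vertices $u$ and $u'$ have the same color in $\tau$, so $\rho_u(\tau)\ge q/2$. This leaves at most $4h(\tau)/q$ choices of $u$.
\item There are at most $q$ choices of $x\in\Gamma(u)$. Since $x$ had the color $s=\tau_u$ before the move, its only neighbors with color $s$ in $\tau$ are $u$ and $u'$. So $u'$ is determined.
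\item It remains to choose the old color $r$ of $u$. The only neighbor of $u$ that changed is $x$, and it received $t\ne r$. So $r$ is free at $u$ in $\tau$, which leaves at most $\ell_u(\tau)$ choices.
\end{itemize}
As only one neighbor of $u$ changed, $\ell_u(\tau)\le\ell_u(\sigma)+1$. Each of these moves therefore has weight at most $1/\ell_u(\tau)$. The total weight into $\tau$ is at most $4h(\tau)$, and \eqref{eq:switch} with $j=3$ gives the claim.
\end{proof}

For a vertex $v$, let $C_v$ be the set of regular neighbors $u$ of $v$ with $|\Gamma(u)\cap\Gamma(v)|\ge3q/4$. Put
\[
y_v=\ell_v+(q-1-|C_v|),\qquad z_v=\sum_{u\in C_v}\frac{a_u}{\ell_u+1}.
\]
We use the Caro--Wei inequality (see \cite{AS}) in the following form: if each vertex $u$ of a graph is non-adjacent to $b_u$ other vertices, then the graph has a clique of size at least $\sum_u1/(1+b_u)$.

\begin{lemma}\label{lem:carowei}
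For every proper coloring and every $v$, we have $y_v+z_v\ge\frac1{12}\sqrt{q(q-\omega_v)/\omega_v}$.
\end{lemma}
\begin{proof}
Drop the subscript from $y_v,z_v,\omega_v$. Put $g=q-\omega$ and $R=\sqrt{qg/\omega}$, and assume $g\ge1$. Since $2\omega g\ge2(q-1)\ge q$, we have $g\ge R/\sqrt2$. So we are done if $y\ge g/2$. Assume $y<g/2$.

Let $C=C_v\cup\{v\}$ and $M=|C|$, so that $q-g/2\le M\le q$. For $u\in C$, let $b_u$ be the number of other vertices of $C$ that are not adjacent to $u$. In particular $b_v=0$.

Let $u\in C_v$. Any two vertices of $C_v$ have at least $q/2$ common neighbors inside $\Gamma(v)$, so $a_u\ge b_u$. A color that is free at $u$ is either free at $v$, or appears on a vertex of $\Gamma(v)$ outside $\Gamma(u)\cup\{u\}$. There are at most $(q-1-|C_v|)+b_u$ such vertices, so $\ell_u\le y+b_u$. It follows that
\[
z\ge\sum_{u\in C}\frac{b_u}{b_u+y+1}=\sum_{u\in C}\varphi\Big(\frac1{1+b_u}\Big),\qquad\text{where }\ \varphi(x)=\frac{1-x}{1+yx}.
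\]
Every maximal clique of $G[C]$ contains $v$, so the Caro--Wei inequality gives $\sum_{u\in C}1/(1+b_u)\le\omega$. The function $\varphi$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
\[
z\ge M\varphi(\omega/M)=\frac{M(M-\omega)}{M+y\omega}\ge\frac{qg}{4(q+y\omega)} .
\]
If $y\omega\le q$, then $z\ge g/8\ge R/12$. Otherwise $yz\ge R^2/8$, and $y+z\ge2\sqrt{yz}\ge R/\sqrt2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:total}]
Let $P_v$ be the number of wedges with middle vertex $v$.

Suppose first that $q<32$. A vertex with $\omega_v=q$ contributes nothing to $D(G)$. Any other vertex contributes at most $2q$, and has $d_v<q-1$ (hence $\ell_v\ge1$) or $P_v\ge1$. So $D(G)\le2q(h+P)$, and Lemma~\ref{lem:wedges} finishes this case.

Now let $q\ge32$. Let $f_v$ be the number of $u\in\Gamma(v)$ with $|\Gamma(u)\cap\Gamma(v)|<3q/4$. We claim that
\[
f_v\le16(q-1-d_v)+8P_v/q .
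\]
This is trivial if $q-1-d_v\ge q/16$. Otherwise $d_v-1\ge7q/8$, so each $u$ counted by $f_v$ is non-adjacent to at least $q/8$ other neighbors of $v$. Thus $P_v\ge f_vq/8$, which proves the claim.

A neighbor of $v$ outside $C_v$ is either irregular or counted by $f_v$. The irregular vertices have total degree at most $32h$, and $\sum_v(q-1-d_v)\le h$ by \eqref{eq:repeat}. Therefore
\[
\sum_vy_v\le h+h+32h+(16h+8P/q),\qquad\sum_vz_v\le q\sum_u\frac{a_u}{\ell_u+1}.
\]
By Lemmas~\ref{lem:wedges} and~\ref{lem:merge}, both sums have expectation $O(\E h)$. Finally, Lemma~\ref{lem:carowei} gives $D(G)\le h+12\sum_v(y_v+z_v)$ for every coloring. Taking expectations completes the proof.
\end{proof}

\subsection{Crossing every near-cut: proof of Lemma~\ref{lem:spread}}

Put $p_v=\ell_v/q\in[0,1]$ and $h_S=\sum_{v\in V_S}\ell_v$. We write $h_r$ for $h_{\{r\}}=\sum_{s\ne r}N_{r\to s}$. For a vertex $u$ and a color $s\ne\sigma_u$, define
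\[
w(u,s)=\prod_{v\in\Gamma(u)\cap V_s}p_v,\qquad\text{and let}\qquad W_{r\to s}=\sum_{u\in V_r}w(u,s).
\]
The weight $w(u,s)$ measures how easily $s$ can be freed at $u$. It equals $1$ if $s$ is already free, so $W_{r\to s}\ge N_{r\to s}$.

\begin{lemma}\label{lem:free}
For $r\ne s$, we have $\E N_{s\to r}\le K\,\E N_{r\to s}$ and $\E W_{r\to s}\le e^K\,\E N_{r\to s}$.
\end{lemma}
\begin{proof}
The first bound is \eqref{eq:switch} for the moves that recolor one vertex from $s$ to $r$.

For the second, fix $u$ and $J\subseteq\Gamma(u)$. Suppose that $\sigma_u=r$ and $\Gamma(u)\cap V_s=J$. Recolor every $v\in J$ with a color that is free at $v$, and give each such move the weight $q^{-|J|}$. The total weight out of $\sigma$ is $w(u,s)$. Since $J$ is an independent set, the result $\tau$ is proper. It has $\tau_u=r$, the color $s$ is free at $u$, and $\tau$ determines $\sigma$. Apply \eqref{eq:switch} and sum over $J$:
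\[
\E\big[w(u,s);\ \sigma_u=r\big]\le(1+K/q)^{d_u}\;\nu[\sigma_u=r\text{ and $s$ is free at }u].
\]
Since $(1+K/q)^{d_u}\le e^K$, summing over $u$ gives the bound.
\end{proof}

Call a color $r\ne\sigma_v$ \emph{open} at $v$ if it is free at $v$, or if $v$ is solo at some neighbor of color $r$. Otherwise call it \emph{closed}. In the closed case $v$ has a neighbor of color $r$, and $v$ is repeated at every such neighbor.

If $v\in V_s$ is solo at $u\in V_r$, then $w(u,s)=p_v$, and $u$ determines $v$. Hence, for $r\ne s$,
\begin{equation}\label{eq:open}
\sum_{v\in V_s:\ r\text{ open at }v}p_v\ \le\ N_{s\to r}+W_{r\to s}.
\end{equation}
We first show that every color class receives its share of $h$.

\begin{lemma}\label{lem:share}
For every color $r$, we have $\E h\le(3+K+e^K)\,q\,\E h_r$.
\end{lemma}
\begin{proof}
By \eqref{eq:repeat}, the color $r$ is closed at no more than $2h_r$ vertices. Split the sum $h/q=\sum_vp_v$ according to whether $v\in V_r$, or $r$ is closed at $v$, or $r$ is open at $v$. By \eqref{eq:open},
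\[
h/q\le h_r+2h_r+\sum_{s\ne r}(N_{s\to r}+W_{r\to s}).
\]
Take expectations and apply Lemma~\ref{lem:free}.
\end{proof}

The last lemma is deterministic. If the open colors do not already supply enough weight across a near-cut, then many vertices are repeated across it. This forces many vertices to have a constant fraction of all colors free, and those vertices supply the weight.

\begin{lemma}\label{lem:cut}
There is an absolute constant $C$ such that, for every proper coloring and every near-cut $(S,T)$,
\[
h_T\le\frac{Cq}{|S|}\,\Phi,\qquad\text{where }\ \Phi=\sum_{r\in S,\,s\in T}(W_{r\to s}+W_{s\to r}).
\]
\end{lemma}
\begin{proof}
Write $a=|S|$. Let $Y$ be the set of $v\in V_T$ at which more than half of the colors of $S$ are closed. Let $U$ be the set of $u\in V_S$ at which more than half of the colors of $T$ are closed. Sum \eqref{eq:open} over $r\in S$ and $s\in T$, and then with the roles of $S$ and $T$ exchanged. This gives
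\begin{equation}\label{eq:outside}
\sum_{v\in V_T\setminus Y}\ell_v\le\frac{2q\Phi}a,\qquad\sum_{u\in V_S\setminus U}\ell_u\le\frac{2q\Phi}{|T|}\le8\Phi .
\end{equation}
The number of pairs $(u,s)\in U\times T$ with $s$ free at $u$ is at most $\Phi$. At most $2a$ colors lie outside $T$. Hence $h_S\le9\Phi+2a|U|$.

Each $v\in Y$ is repeated at more than $a/2$ vertices of $V_S$, so \eqref{eq:repeat} gives $a|Y|/2\le2h_S$. Thus
\begin{equation}\label{eq:Y}
|Y|\le8|U|+\frac{36\Phi}a,\qquad h_T\le q|Y|+\frac{2q\Phi}a\le8q|U|+\frac{38q\Phi}a .
\end{equation}
It remains to bound $|U|$ by an absolute constant times $\Phi/a$. We may assume that $|U|>256\,\Phi/a$, and then $|Y|\le9|U|$ by \eqref{eq:Y}.

Let $\eta=1/1152$ and $Y'=\{v\in Y:p_v\ge\eta\}$. By \eqref{eq:outside},
\begin{equation}\label{eq:light}
\sum_{v\in V_T\setminus Y'}\ell_v\le9\eta q|U|+\frac{q|U|}{128}=\frac{q|U|}{64}.
\end{equation}
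At each $u\in U$, more than $q/8$ colors of $T$ are closed. Fewer than $q/16$ colors occur more than $16$ times on $\Gamma(u)$. So there are at least $q|U|/16$ pairs $(u,s)\in U\times T$ such that $s$ is closed at $u$ and $|\Gamma(u)\cap V_s|\le16$.

Discard such a pair if some $v\in\Gamma(u)\cap V_s$ lies outside $Y'$. In that case $u$ is repeated at $v$, and $(u,v)$ determines the pair. By \eqref{eq:repeat} and \eqref{eq:light}, at most $q|U|/32$ pairs are discarded. Each remaining pair has $w(u,s)\ge\eta^{16}$. Therefore
\[
\Phi\ge\eta^{16}\,q|U|/32\ge\eta^{16}\,a|U|/32,
\]
as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
By Lemmas~\ref{lem:free} and~\ref{lem:cut},
\[
\E N(S,T)\ge e^{-K}\,\E\Phi\ge\frac{e^{-K}|S|}{Cq}\,\E h_T .
\]
Since $|T|\ge q/4$, Lemma~\ref{lem:share} gives $\E h_T=\Omega(\E h)$.
\end{proof}

\section{Parameter Estimation for the $H$-Coloring Model}\label{app:H}

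In this appendix we prove Theorem~\ref{thm:H}. Constants may depend on $H$ and $B$.

\subsection{Models that need exponentially many vertices}

Suppose first that $H$ has no loop. Let $F$ be a subgraph of $H$ with the fewest vertices among those that admit a homomorphism $f:H\to F$. Then $F$ has at least two vertices. By minimality, $f$ is onto, and every homomorphism $F\to F$ is a bijection.

Fix a vertex $x$ of $F$ and let $P=f^{-1}(x)$, a nonempty proper subset of $[q]$. For every $H$-coloring $\sigma$ of $F$, the map $f\circ\sigma$ is a bijection. So exactly one vertex of $F$ receives a color in $P$. On any disjoint union of copies of $F$, the parameters $0$ and $\mathbf 1_P$ therefore give the same distribution. These graphs have maximum degree less than $q$, and no estimator has accuracy $1/3$ on them.

Now suppose that $H$ has a loop and is not of hard-core type. If non-adjacency in $H$ were transitive, it would be an equivalence relation on the nonempty set of colors that have a non-neighbor. These colors would induce a loopless complete multipartite graph. All other colors, including the looped one, would be unconstrained, and $H$ would be of hard-core type. So there are adjacent colors $r,s$, possibly equal, and a color $t$ adjacent to neither.

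Let $\lambda=16q^2$. Consider the two parameter vectors with $\beta_r=\beta_s=\log\lambda$, with $\beta_t\in\{0,-1\}$, and with all other coordinates zero. On $K_{d,d}$, the coloring with $r$ on one side and $s$ on the other has weight $\lambda^{2d}$. If $t$ appears on one side, then the other side avoids $r$ and $s$. So $t$ appears with probability at most
\[
2(q\lambda)^dq^d/\lambda^{2d}=2\cdot16^{-d}.
\]
Let $G$ consist of $2^d$ copies of $K_{d,d}$. Under either parameter, $t$ appears in $G$ with probability at most $1/4$. The two distributions agree conditionally on its absence. Their total variation distance is thus at most $1/4$, whereas an estimator with accuracy $1/3$ would force it to be at least $4/5$. \qed

\subsection{Models of hard-core type}

\paragraph{Lower bound.} Let $P$ be one part of the multipartite graph, and fix $r\in P$. Let $G$ consist of copies of $K_{d+1}$ and at most one smaller clique. The number $X_i$ of vertices of the $i$th clique with a color in $P$ is $0$ or $1$.

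If $X_i=0$ on a copy of $K_{d+1}$, then any of its $d+1$ vertices can be recolored with $r$. Each resulting coloring arises in at most $q$ ways. So $\Var_0X_i\le\Pr_{G,0}[X_i=0]\le q/(d+1)$, and Lemma~\ref{lem:chi} applies with $\Lambda=nq/(d+1)^2+1$.

Take $\delta=\min\{1,B,(8\Lambda)^{-1/2}\}=\Omega(\min\{1,d/\sqrt n\})$. Suppose that an estimator has accuracy $\delta/3$, and let $A$ be the event that it outputs a $(\delta/3)$-estimate of $-\delta\mathbf 1_P$. The lemma gives $(9/10)^2\le e/10$, which is false.

\paragraph{Upper bound.} We may assume that $n/d^2$ exceeds a large constant, since otherwise the output $0$ suffices. Let the color $q$ be unconstrained, and fix $r\ne q$. Let $P$ be the set of colors not adjacent to $r$. It is the part containing $r$, or is empty if $r$ is unconstrained.

Say that $v$ \emph{admits} $r$ if no neighbor of $v$ has a color in $P$. Let $X=|V_r|$, and let $A$ be the number of vertices of color $q$ that admit $r$. Following \cite{BR}, we estimate $\lambda=e^{\beta^\star_r-\beta^\star_q}$ by $X/A$.

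Every vertex with a color in $P$ admits $r$, and every vertex that does not admit $r$ has such a neighbor. So at least $n/(d+1)$ vertices admit $r$. Consider the moves that give the color $r$ to a vertex admitting it. At most $qX(\tau)$ of them lead to $\tau$, so \eqref{eq:switch} gives $\E_\nu X\ge n/(qK(d+1))$ for every $K$-smooth distribution $\nu$ on $H$-colorings. As $X$ is $1$-Lipschitz, Lemma~\ref{lem:tilt} shows that $X=\Omega(n/d)$ with probability $1-e^{-\Omega(n/d)}$.

Let $\xi=X-\lambda A$, and let $\sigma^v$ be $\sigma$ with $v$ recolored $q$. The map $\sigma\mapsto\sigma^v$ is a bijection from the colorings with $\sigma_v=r$ to those in which $v$ has color $q$ and admits $r$. It divides probabilities by $\lambda$. As in the exchangeable-pair arguments of \cite{Cha,BR}, every function $f$ therefore satisfies
\[
\E[\xi f]=\E\sum_{v\in V_r}\big(f(\sigma)-f(\sigma^v)\big).
\]
Take $f=\xi/(X+1)$. For $v\in V_r$ we have $\xi(\sigma)-\xi(\sigma^v)\le1+\lambda(d+1)$ and
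\[
f(\sigma)-f(\sigma^v)=\frac{\xi(\sigma)-\xi(\sigma^v)}{X}-\frac{\xi(\sigma)}{X(X+1)} .
\]
Summing over the $X$ vertices of $V_r$ and using $|\xi|\le(1+\xi^2)/2$, we obtain
\[
\E\frac{\xi^2}{X+1}\le1+\lambda(d+1)+\E\frac{|\xi|}{X+1}\le\frac32+\lambda(d+1)+\frac12\,\E\frac{\xi^2}{X+1}.
\]
So $\E[\xi^2/(X+1)]=O(d)$. By Markov's inequality and the lower bound on $X$, with probability at least $1-1/(10q)$,
\[
|1-\lambda A/X|=|\xi|/X=O\big(\sqrt{d/X}\big)=O(d/\sqrt n).
\]
On this event $|\log(X/A)-\log\lambda|=O(d/\sqrt n)$. A union bound over $r$ completes the proof of Theorem~\ref{thm:H}. \qed

\end{document}
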